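# Complexity of Single-Swap for Unweighted Fuzzy $K$-Means in Four Dimensions and on the Hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete fuzzy $K$-means is a soft clustering problem in which $K$ of the input points are selected as means. Brauer showed that its single-swap heuristic is tightly PLS-complete, using exponentially large point weights and a dimension that grows with the number of points. For the same objective (fuzzifier $2$, with $K$ part of the input), we prove tight PLS-completeness for *unweighted* sets of distinct points in each of two settings. The first is $\mathbb Z^4$, with coordinates encoded in binary. The second consists of $0/1$ vectors of unbounded dimension with exactly four ones each. In both settings, single-swap therefore has exponential worst-case running time under every pivoting rule. Inputs of the second kind contain no large numbers, and single-swap for the ordinary $K$-means objective stops on them after linearly many steps.

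## 1 Introduction

Clustering asks for a small number of representatives, called means, that describe a given point set well. In a hard clustering, each point is served by its nearest mean. In a fuzzy clustering, each point is divided among all means. If the means have to be input points, a natural heuristic for either model exchanges one mean at a time for as long as the cost decreases. In this paper, we ask how simple a point set can be while this heuristic remains intractable for the fuzzy objective.

### 1.1 Problem Definitions

An unweighted instance of Discrete Fuzzy $K$-Means (DFKM) consists of a finite set $C\subset\mathbb Q^D$ and a number $K\le |C|$. Points cannot be repeated. A solution is a set $O\subseteq C$ with $|O|=K$. We call its points *open* and all other points *closed*. The cost of $O$ is the minimum of $\sum_{c\in C}\sum_{o\in O}r(c,o)^2\|c-o\|^2$ over all memberships $r\ge 0$ with $\sum_{o}r(c,o)=1$ for each $c$. By [Dun73], this minimum equals

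$$\phi(O)=\sum_{c\in C\setminus O}\frac{1}{\sum_{o\in O}\|c-o\|^{-2}} .$$

We call the summand of $c$ the *cost of $c$*. Open points have cost $0$. In the weighted problem, each summand is multiplied by a given weight. Discrete $K$-Means (DKM) has the same solutions and the objective $\sum_{c}\min_{o\in O}\|c-o\|^2$.

### 1.2 Local Search

A *swap* closes one open point and opens one closed point. The *single-swap heuristic* performs improving swaps, selected by some pivoting rule, until none is left. DFKM/Swap denotes the problem of finding a solution without an improving swap. Since $\phi(O)$ is a rational number computable in polynomial time, this problem belongs to the class PLS [JPY88].

A problem is *tightly PLS-complete* if it is complete for PLS under the tight reductions of Schäffer and Yannakakis [SY91]. Such a problem has instances and initial solutions from which every improving path to a local optimum is exponentially long, that is, of length $2^{s^{\Omega(1)}}$ for input size $s$. Moreover, it is PSPACE-complete to determine the local optimum that the heuristic reaches from a given start.

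### 1.3 Related Work

Kanungo et al. showed that single-swap yields a constant-factor approximation for $K$-means [KMN+04]. Brauer proved tight PLS-completeness of single-swap for weighted metric facility location, weighted DKM and weighted DFKM [Bra17a]. He asked whether hardness persists without weights and in constant dimension, pointing to the exponential lower bound for Lloyd's algorithm in the plane [Vat11].

In a subsequent report, Brauer removed the weights for facility location and DKM by storing them in distances of exponential precision [Bra17b]. He also showed there that his point sets cannot be embedded in low dimension. Manthey et al. proved PLS-hardness of the Hartigan–Wong method, again in unbounded dimension [MMRS24]. We know of no earlier hardness result for DFKM/Swap in fixed dimension or with small coordinates.

Outside of clustering, sums of small fractions are a known substitute for large numbers. Wojtczak used them to prove strong NP-completeness of knapsack problems with rational data [Woj18]. For local search in proportional approval voting, whose objective is a sum of harmonic numbers, Kraiczy and Elkind gave a superpolynomial lower bound [KE24]. A recent preprint proves PLS-completeness of that problem for unweighted ballots [PAV26]. This is the closest precedent for Theorem 2 below.

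### 1.4 Our Contribution

For the fuzzy problem, the weights and the high dimension can be removed at the same time.

**Theorem 1.** *DFKM/Swap is tightly PLS-complete for unweighted sets $C\subset\mathbb Z^4$ with coordinates encoded in binary.*

The main obstacle is specific to soft clustering. Every mean affects every closed point, and the effect decays only polynomially with distance. Gadgets placed side by side therefore disturb each other by far more than the exponentially small improvements we need to control. Instead of separating gadgets, we let all relevant interaction pass through three global sums.

Theorem 1 uses exponentially large coordinates. If the dimension may grow, no large numbers are needed at all.

**Theorem 2.** *DFKM/Swap is tightly PLS-complete for unweighted sets $C\subset\{0,1\}^D$ in which every point has exactly four ones. Here $D$ is part of the input.*

Theorem 2 separates fuzzy from hard clustering. On such a set, the DKM cost is an even integer of at most $8|C|$. Hence single-swap for DKM stops within $4|C|$ steps, whereas for DFKM it can need $2^{|C|^{\Omega(1)}}$ steps under every pivoting rule.

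In both theorems $K$ is unbounded. This is necessary, since constant $K$ leaves only polynomially many solutions. Both theorems also give PLS-completeness when up to $p$ means may be exchanged at once, for any fixed $p$, because every local optimum of that neighbourhood is a single-swap local optimum.

We begin with the shorter proof, that of Theorem 2, in Section 3. Theorem 1 is proved in Section 4.

## 2 Preliminaries

Both reductions start from Pos NAE Max 2-Sat (PNAESAT), which is weighted Max-Cut in different notation. An instance $(B,w)$ has variables $x_1,\dots,x_N$ and a nonempty set $B$ of clauses $\{x_i,x_j\}$, $i\ne j$, with positive integer weights. A clause is satisfied if its two variables have different values.

We write $\bar w(T)$ for the total weight of the clauses *not* satisfied by the assignment $T\in\{0,1\}^N$, and $w_{\max}$ for the largest clause weight. PNAESAT/Flip asks for an assignment in which no flip of a single variable decreases $\bar w$.

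**Theorem 3 ([SY91]).** *PNAESAT/Flip is tightly PLS-complete.*

A reduction consists of two polynomial-time maps. The map $\Phi$ sends $(B,w)$ to a DFKM instance, and $\Psi$ sends each solution $O$ of that instance to an assignment $T_O$. As in [Bra17a], we single out a set of *reasonable* solutions. We verify the following properties.

- **(R1)** If $O$ is locally optimal, then $O$ is reasonable and $T_O$ is locally optimal.
- **(R2)** Given $T$, a reasonable $O$ with $T_O=T$ can be computed in polynomial time.
- **(R3)** If an improving swap leads from a reasonable $O$ to $O'$, then $O'$ is reasonable, and $T_{O'}$ either equals $T_O$ or arises from it by an improving flip.

These properties make $(\Phi,\Psi)$ a tight PLS-reduction. The definition of tightness concerns improving paths between reasonable solutions whose inner vertices are not reasonable, and by (R3) every such path is a single edge.

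## 3 The Hypercube Reduction

**Proposition 4.** *There is a tight PLS-reduction from PNAESAT/Flip to DFKM/Swap on unweighted sets of $0/1$ vectors with exactly four ones.*

The cost of a clause point will be a fraction whose denominator we control. We first write each clause weight as a short combination of such fractions and construct the point set. We then prove correctness and tightness.

### 3.1 Construction of $\Phi$ and $\Psi$

Let $\ell=\lceil\log_2 w_{\max}\rceil+1$ and $K=N+\ell(\ell+1)/2$. For $a\in[\ell]$ let

$$q_a=(3K+a)(3K+a+1)(3K+a+2),$$

and let $\Lambda=\operatorname{lcm}(q_1,\dots,q_\ell)$.

**Lemma 5.** *For each clause $b$ we can compute in polynomial time integers $n_{b,1},\dots,n_{b,\ell}$ with $|n_{b,a}|\le \ell q_a$ and*

$$\sum_{a\in[\ell]}\frac{n_{b,a}}{q_a}=\frac{w(b)}{\Lambda}.$$

*Proof.* We bound $\Lambda$ by a classical integral argument, see [Nai82]. The number

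$$\int_0^1y^{3K}(1-y)^{\ell-1}\,dy=\sum_{j=0}^{\ell-1}\binom{\ell-1}{j}\frac{(-1)^j}{3K+1+j}$$

is a positive integer multiple of $1/\Lambda$. It is at most $4^{-(\ell-1)}$, because $3K\ge\ell-1$. Hence $\Lambda\ge w_{\max}$.

The integers $\Lambda/q_a$ have greatest common divisor $1$, so the extended Euclidean algorithm finds integers $n_{b,a}$ satisfying the equation. For each $a\ge2$, replace $n_{b,a}$ by its remainder modulo $q_a$, and add $q_1$ times the quotient to $n_{b,1}$. This preserves the equation. Now $0\le n_{b,a}/q_a<1$ for $a\ge 2$, and $0<w(b)/\Lambda\le1$. Thus $|n_{b,1}|/q_1\le\ell$. ∎

We identify a point with the set of its four nonzero coordinates, so that $\|c-o\|^2=8-2|c\cap o|$. There are two kinds of *shared* coordinates: $K$ *hubs*, and the *labels* $x_i,\bar x_i$ for $i\in[N]$ and $\tau_a$ for $a\in[\ell]$. We describe a point by listing its shared coordinates. It is filled up to size four with private coordinates that occur in no other point. In particular, points with the same description are distinct.

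The set $C$ contains three types of points.

- **Members.** Each variable $x_i$ has one hub $y$, with the two members $\{y,x_i\}$ and $\{y,\bar x_i\}$. For each $a\in[\ell]$ there are $a$ further hubs $y$, each with the single member $\{y,\tau_a\}$.
- **Clause points.** Let $b=\{x_i,x_j\}$ and $a\in[\ell]$. If $n_{b,a}\ge0$, we add $n_{b,a}$ pairs of points $\{x_i,x_j,\tau_a\},\{\bar x_i,\bar x_j,\tau_a\}$. Otherwise, we add $|n_{b,a}|$ pairs $\{x_i,\bar x_j,\tau_a\},\{\bar x_i,x_j,\tau_a\}$.
- **Guards.** Let $A$ be the total number of members and clause points. Put $M_2=16K^2A$ and $M_1=30K^3(M_2+A)$. We add $M_1$ points $\{y\}$ for each hub $y$, and $M_2$ points $\{y\}$ for each label $y$.

By Lemma 5, the instance $\Phi(B,w)=(C,K)$ has polynomial size. In $T_O$, the variable $x_i$ is true if and only if the member with label $x_i$ is open.

### 3.2 $(\Phi,\Psi)$ is a PLS-Reduction

**Definition 6.** A solution is *reasonable* if it consists of one member of each hub.

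Suppose a closed point shares exactly one coordinate with each of $s$ open points and none with the others. Then its cost is

$$\Big(\frac s6+\frac{K-s}8\Big)^{-1}=\frac{24}{3K+s}.\tag{1}$$

**Lemma 7.** *There is a constant $\phi_0$, depending only on the instance, such that every reasonable $O$ satisfies*

$$\phi(O)=\phi_0+\frac{48}{\Lambda}\,\bar w(T_O).$$

*Proof.* Each hub lies in one open point, and $\tau_a$ lies in $a$ open points. A true literal lies in one open point, and a false literal in none. By (1), the guards and the $N$ closed members have a total cost independent of $O$.

A clause point with label $\tau_a$ and $j$ true literals costs $24/(3K+a+j)$. Within a pair, the values of $j$ are either $1$ and $1$, or $0$ and $2$. The second case is more expensive by

$$24\Big(\frac1{3K+a}-\frac2{3K+a+1}+\frac1{3K+a+2}\Big)=\frac{48}{q_a}.$$

If $n_{b,a}\ge0$, this case occurs exactly when $b$ is unsatisfied. If $n_{b,a}<0$, it occurs exactly when $b$ is satisfied. So the points of $b$ cost $48\sum_a n_{b,a}/q_a=48\,w(b)/\Lambda$ more when $b$ is unsatisfied than when it is satisfied. ∎

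**Lemma 8.** *A solution that is not reasonable has an improving swap and is more expensive than every reasonable solution.*

We prove Lemma 8 in Section 3.3. Together, the two lemmas give (R1). A local optimum $O$ is reasonable by Lemma 8. If flipping $x_i$ improved $T_O$, then swapping the two members of $x_i$ would improve $O$ by Lemma 7.

### 3.3 Proof of Lemma 8

Let $\deg(y)$ be the number of open points containing the coordinate $y$, and put

$$H_1(O)=\sum_{y\text{ hub}}\frac1{3K+\deg(y)},\qquad H_2(O)=\sum_{y\text{ label}}\frac1{3K+\deg(y)}.$$

There are fewer than $3K$ labels, so $0<H_2<1$. Formula (1) applies to every closed guard, whatever $O$ is. Therefore

$$\phi(O)/24=M_1H_1(O)+M_2H_2(O)+e(O),\qquad -\tfrac13\le e(O)\le \tfrac A3 .$$

The lower bound on $e$ accounts for at most $K$ open guards. The upper bound holds because every point costs at most $8$. So $e$ varies by less than $A$. By the choice of $M_1$ and $M_2$, a solution $O'$ is cheaper than $O$ whenever

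- **(i)** $H_1(O')\le H_1(O)-\frac1{30K^3}$, or
- **(ii)** $H_1(O')=H_1(O)$ and $H_2(O')\le H_2(O)-\frac1{16K^2}$.

Now let $O$ be a solution that is not reasonable.

*Case 1: Some hub $y$ has degree $0$.* There are $K$ hubs and $K$ open points. Hence some open point contains no hub, or contains a hub of degree at least $2$. Swap this point for a guard of $y$. This lowers $H_1$ by at least

$$\frac1{3K(3K+1)}-\frac1{(3K+1)(3K+2)}=\frac{2}{3K(3K+1)(3K+2)}\ge\frac1{30K^3},$$

so (i) holds.

*Case 2: Every hub has positive degree.* No point contains two hubs. Hence every hub has degree $1$, and every open point contains a hub. Since $O$ is not reasonable, a guard of some hub is open. Swap it for a member of that hub. This preserves $H_1$ and raises the degree of one label from some $j<K$ to $j+1$. So $H_2$ drops by $1/((3K+j)(3K+j+1))\ge1/(16K^2)$, and (ii) holds.

In both cases $O$ has an improving swap. Repeating these swaps ends in a reasonable solution $O'$ for which (i) or (ii) holds. All reasonable solutions have the same values of $H_1$ and $H_2$, so all of them are cheaper than $O$. ∎

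### 3.4 $(\Phi,\Psi)$ is a Tight Reduction

Property (R2) is immediate. By Lemma 8, an improving swap from a reasonable solution leads to a reasonable solution. It therefore exchanges the two members of one variable, and the corresponding flip is improving by Lemma 7. This is (R3), and Proposition 4 and Theorem 2 follow.

## 4 The Four-Dimensional Reduction

**Proposition 9.** *There is a tight PLS-reduction from PNAESAT/Flip to DFKM/Swap on unweighted subsets of $\mathbb Z^4$.*

The proof passes through an intermediate problem. It has polynomially many variables, each with a domain of polynomial size. A *state* assigns a value to every variable, and a *move* changes the value of one variable arbitrarily. A function of the state is *separable* if it is a sum of functions of single variables.

In Sections 4.1 and 4.2 we construct a cost function $E$ whose local search simulates PNAESAT/Flip. In Section 4.3 we show that $E$ is, up to a small error, a separable function plus three squares of separable functions. Sections 4.4 and 4.5 realize any such function by a point set, using one dimension for each square and one for the separable part.

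We borrow two classical ideas. Two copies of a circuit take turns holding the current solution, as in [Kre89, SY91]. Many equations are packed into the digits of one number, as in reductions to Subset Sum. The difficulty is that the square which checks a circuit must be switched off before that circuit can be rewritten. We do this by removing its digits one at a time, in such a way that no step changes the value of the check.

### 4.1 An Intermediate Problem

*Faces.* Let $s(T)$ be the result of the first improving flip of $T$, and let $s(T)=T$ if there is none. A *face* is a set $Z=Z_1\times\dots\times Z_N$ with $\emptyset\ne Z_j\subseteq\{0,1\}$. It is *valid* if it equals $\{T\}$ or $\{T,s(T)\}$ for some $T$.

If $Z$ is valid, let $\psi(Z)$ be its element of least $\bar w$, and let $\operatorname{val}(Z)=\bar w(\psi(Z))$. Otherwise, let $\psi(Z)$ be its lexicographically first element, and let $\operatorname{val}(Z)=1+\sum_b w(b)$. In both cases put

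$$\operatorname{next}(Z)=\{\psi(Z),s(\psi(Z))\}.$$

This is a valid face that meets $Z$.

**Lemma 10.**

1. *If $\operatorname{val}(\operatorname{next}(Z))\ge\operatorname{val}(Z)$, then $Z$ is valid and $\psi(Z)$ is locally optimal.*
2. *If $Z$ is valid, the face $Z'$ meets $Z$, and $\operatorname{val}(Z')\le\operatorname{val}(Z)$, then $Z'$ is valid and $\psi(Z')\in\{\psi(Z),s(\psi(Z))\}$.*

*Proof.* Invalid faces have a larger value than valid ones, which gives validity in both parts. Part 1 then follows from $\operatorname{val}(\operatorname{next}(Z))=\bar w(s(\psi(Z)))$. For part 2, take $T\in Z\cap Z'$. Both $\psi(Z)$ and $\psi(Z')$ lie in $\{T,s(T)\}$. If they differ, the inequality forces $\psi(Z)=T$ and $\psi(Z')=s(T)$. ∎

*Circuits.* Encode each $Z_j$ by two bits. In polynomial time, we construct a Boolean circuit $\Gamma$ whose output gates compute $\operatorname{next}(Z)$ and the binary digits of $\operatorname{val}(Z)$. We may assume that fan-in and fan-out are at most two, and that every input bit feeds at least one wire. Bits on wires are written as $\pm1$.

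Number the wires $1,\dots,L$ so that the wires entering a gate have *larger* numbers than the wires leaving it. Wire $k$ has two *ports*: port $2k$ at its source and port $2k-1$ at its target. Take two copies $\Gamma_0,\Gamma_1$ of this circuit.

*Variables.* There are three kinds of variables. Those of the first two kinds are called *nodes*.

- For each $j\in[N]$, an *input node* stores a pair $(Z^0_j,Z^1_j)$ of subsets of $\{0,1\}$ with $Z^0_j\cap Z^1_j\neq\emptyset$. The face $Z^i$ is the input of $\Gamma_i$. Thus $Z^0$ and $Z^1$ meet in every state.
- Each *gate* of $\Gamma_0$ and $\Gamma_1$ stores one bit per entering wire. Its output is its gate function applied to these stored bits.
- The *head* stores a triple $(m,h,d)\in\{0,1\}\times\{0,\dots,2L\}\times\{-1,0,1\}$. We call $\Gamma_m$ the *active* circuit.

In addition, every node $u$ stores a bit $\mu_u\in\{0,1\}$, its local copy of $m$, and one flag for each port located at $u$. The flag of port $r$ of $\Gamma_i$ is $f^i_r\in\{0,1\}$, and the port is *released* if $f^i_r=1$. Every node has a domain of constant size.

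For a wire $k$, let $a_k$ be the bit sent by its source and $b_k$ the bit stored by its target. The wire is *faulty* if $a_k\ne b_k$. It is *attached* if neither of its ports is released.

*Checks.* Using the wires of $\Gamma_i$, define

$$S_i=\sum_{k=1}^L4^k\big((1-f^i_{2k})\,a_k-(1-f^i_{2k-1})\,b_k\big),\qquad Q_i=S_i^2-\sum_{k=1}^L16^k\big(f^i_{2k-1}-f^i_{2k}\big).$$

*Guidance.* For $i\in\{0,1\}$, the list $\mathcal W_i$ consists of the wires $1,\dots,L$ of $\Gamma_{1-i}$ and of $2N$ *transfer wires*, numbered $L+1,\dots,L+2N$. A transfer wire leads from a gate of $\Gamma_i$ that outputs a bit of $\operatorname{next}$ to the input node storing the corresponding bit of $Z^{1-i}$. These two bits are its $a_k$ and $b_k$. Transfer wires have no ports. In the sum

$$\sum_{k\in\mathcal W_i}\big(4^ka_k-4^kb_k\big),\tag{2}$$

the term $4^ka_k$ belongs to the source node of wire $k$, and the term $-4^kb_k$ to its target node. Let $G_i$ be the sum of those terms of (2) that belong to nodes $u$ with $\mu_u=i$. Both $S_i$ and $G_i$ are separable.

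*Cost.* Let $V_i$ be the number represented by the outputs of the value gates of $\Gamma_i$. Put

$$\rho=\sum_r\big(f^{1-m}_r-f^m_r\big),\qquad \xi=4Ld(h+1).$$

With a positive integer $W$ that we fix in Section 4.3, define

$$\begin{aligned}
P&=\sum_r(r-h)f^{1-m}_r+\sum_r(r+h+W)f^m_r+\frac{h(h-1)}2,\\
Q&=Q_0+Q_1,\qquad V=V_m,\qquad U=|\{u:\mu_u\ne m\}|,\\
X&=2(S_0G_0+S_1G_1),\qquad X'=2\xi S_m,\qquad G=G_0^2+G_1^2,\\
R&=\begin{cases}h+\rho&\text{if }d=0,\\ 2\xi G_m+7L-\rho&\text{if }d\ne0.\end{cases}
\end{aligned}$$

The term $P$ ties the flags to $h$, and $R$ decides whether $h$ goes up or down. The terms $X$ and $X'$ only serve to complete squares.

Let $M$ be an integer of polynomial length that exceeds twice the absolute value of each of $Q,V,U,X,X',G,R$ in every state. The cost of a state is the integer

$$E=M^9P+M^8Q+M^7V+M^6U+M^5X+M^3X'+M^2G+R .$$

Thus $E$ orders the states lexicographically by $(P,Q,V,U,X,X',G,R)$.

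### 4.2 Correctness of the Intermediate Problem

For a fixed head, $P$ is an affine function of the flags with minimum $0$. If $P>0$, toggling a single flag lowers it. Moreover, $P=0$ holds exactly if

- no port of the active circuit is released, and
- the released ports of the other circuit are $1,\dots,\rho$, where $\rho\in\{h-1,h\}$.

We also use a simple estimate. If $|\delta_k|=2$ and $|\delta_j|\le2$ for all $j<k$, then

$$\tfrac43\,4^k<\Big|\sum_{j=1}^k4^j\delta_j\Big|<\tfrac83\,4^k.\tag{3}$$

**Lemma 11.** *Let $P=0$. If no attached wire of $\Gamma_i$ is faulty, then $Q_i=0$. Otherwise $16^k<Q_i<16^{k+1}$, where $k$ is the largest faulty attached wire of $\Gamma_i$.*

*Proof.* The released ports form an initial segment. So at most one wire $j$ has exactly one released port. This is its target port, and $j$ is smaller than every attached wire. Wire $j$ contributes $\pm4^j$ to $S_i$, and the sum subtracted in $Q_i$ equals $16^j$. If there is no such wire, the subtracted sum is $0$. This proves the first claim.

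In the second case, (3) gives $\frac{16}9 16^k-16^{k-1}<Q_i<\frac{64}9 16^k$. ∎

**Definition 12.** A state is *sound* if $P=Q=0$ and $Z^m$ is valid. The *assignment* of a state is $\psi(Z^m)$.

If $P=Q=0$, then no wire of the active circuit is faulty. Hence $S_m=0$, $V=\operatorname{val}(Z^m)$, and the active circuit outputs $\operatorname{next}(Z^m)$.

**Lemma 13.** *A state without an improving move is sound, and its assignment is locally optimal.*

*Proof.* We go through the terms of $E$ in order. First, $P=0$, since otherwise toggling a flag improves $E$.

Suppose $\Gamma_i$ has a faulty attached wire, and let $k$ be the largest one. Let its target gate flip $b_k$. This repairs wire $k$, and all other affected wires of $\Gamma_i$ are smaller than $k$. By Lemma 11, $Q_i$ decreases, while $P$ and $Q_{1-i}$ are unchanged. Hence $Q=0$.

Changing a bit $\mu_u$ does not affect $P$, $Q$ or $V$, so $U=0$. Consequently $G_{1-m}=0$, and $G_m$ is the full sum (2) for $i=m$. Together with $S_m=0$, this gives $X=X'=0$. Every move below, except the very last one, preserves $V$ and the equations $P=Q=U=X=X'=0$.

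Changing $d$ now affects only $R$. For $d=0$ we have $0\le R\le4L$. If $G_m=0$, then $d\neq0$ gives $R\ge5L$. If $G_m\ne0$, then $d=-\operatorname{sgn}G_m$ gives $R<0$, and the opposite sign gives $R>0$. Hence $d=-\operatorname{sgn}G_m$.

*Case 1: $G_m\ne0$.* If $\rho=h-1$, release port $h$ of $\Gamma_{1-m}$. This attaches no new wire, so $Q$ stays $0$, and $R$ drops by $1$. If $\rho=h<2L$, increase $h$ by one. Then $R$ drops by $8L|G_m|$. So we must have $\rho=2L$. All ports of $\Gamma_{1-m}$ are released, and $Q_{1-m}=0$ regardless of the stored bits.

Let $k$ be the largest faulty wire of $\mathcal W_m$. If $k\le L$, let its target gate flip $b_k$. If $k$ is a transfer wire into input node $j$, let that node set $Z_j^{1-m}$ to $\operatorname{next}(Z^m)_j$. This is a legal value, since $\operatorname{next}(Z^m)$ meets $Z^m$. After either move, no wire of $\mathcal W_m$ numbered $k$ or higher is faulty. By (3), $|G_m|$ decreases, and so does $G$. Hence this case is impossible.

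*Case 2: $G_m=0$.* By (3), no wire of $\mathcal W_m$ is faulty. So $Z^{1-m}=\operatorname{next}(Z^m)$, and $\Gamma_{1-m}$ is evaluated correctly. Recall that $d=0$.

If $\rho=h>0$, reset the flag $f^{1-m}_h$ to $0$. This keeps $Q=0$, as no wire is faulty. If $\rho=h-1$, decrease $h$ by one. Both moves lower $R$, so we must have $h=\rho=0$.

Now flipping $m$ preserves $P=Q=0$ and changes $V$ from $\operatorname{val}(Z^m)$ to $\operatorname{val}(\operatorname{next}(Z^m))$. This move is not improving, so part 1 of Lemma 10 proves the claim. ∎

**Lemma 14.** *Consider a move that does not increase $E$ and starts in a sound state with assignment $T$. It ends in a sound state with assignment $T$ or $s(T)$.*

*Proof.* Since $P\ge0$ always holds, the new state has $P=0$. By Lemma 11 it has $Q\ge0$, and thus $Q=0$. So $V$ does not increase, and it is the value of the active face both before and after the move.

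If a gate moves, the active face is unchanged. The same holds if an input node moves, because every bit of $Z^m$ feeds a wire that is correct before and after the move and whose target has not changed. If the head moves, the new active face meets the old one, and part 2 of Lemma 10 applies. ∎

### 4.3 Writing $E$ with Three Squares

Denote the domains of the variables by $\Omega_1,\dots,\Omega_n$ and a state by $\sigma=(\sigma_1,\dots,\sigma_n)$.

**Lemma 15.** *In polynomial time we can compute $W$, injective maps $v_j:\Omega_j\to\mathbb Q^3$, and maps $\theta_j:\Omega_j\to\mathbb Q$ such that*

$$\tilde E(\sigma)=\Big\|\sum_jv_j(\sigma_j)\Big\|^2+\sum_j\theta_j(\sigma_j)\tag{4}$$

*satisfies $|\tilde E(\sigma)-E(\sigma)|\le\frac18$ for all $\sigma$.*

*Proof.* The functions

$$Y_0=M^4S_0+MG_0+(1-m)\,\xi/M,\qquad Y_1=M^4S_1+MG_1+m\,\xi/M$$

are separable, and

$$Y_0^2+Y_1^2=M^8(S_0^2+S_1^2)+M^5X+M^3X'+M^2G+2\xi G_m+\xi^2/M^2 .$$

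Put $\Delta=\sum_r(f_r^1-f_r^0)$, so that $\rho=(1-2m)\Delta$. Up to separable summands,

- $P$ equals $-h\rho+Wm\Delta$,
- $R-2\xi G_m$ equals $(1-2d^2)\rho$, and
- $M^7V+M^6U$ equals $mF$, where $F=M^7(V_1-V_0)+M^6\sum_u(1-2\mu_u)$.

Let $W'=M^9W$ and $\chi=(1-2m)(1-2d^2-M^9h)$. Up to a separable summand, $E-Y_0^2-Y_1^2$ therefore equals

$$m(W'\Delta+F)+\chi\Delta=IJ-\frac{\chi F}{W'},\qquad\text{where } I=m+\frac{\chi}{W'},\quad J=W'\Delta+F .$$

Here $I$ depends only on the head, and $J$ is separable. For $\lambda>0$, the function $Y_2=\lambda I+J/(2\lambda)$ is separable, and

$$IJ=Y_2^2-\lambda^2I^2-\frac{J^2}{4\lambda^2}.$$

Neither $\chi$ nor $F$ depends on $W$. Choose $W$ so that $|\chi F|/W'\le\frac1{32}$ in all states. Then choose an integer $\lambda$ so that $J^2/(4\lambda^2)\le\frac1{32}$ in all states. Numbers of polynomial length suffice.

Now $E$ is within $\frac1{16}$ of $Y_0^2+Y_1^2+Y_2^2$ plus an explicit separable function. Let $v_j$ be the contribution of variable $j$ to $(Y_0,Y_1,Y_2)$, and let $\theta_j$ be its contribution to that separable function. Finally, a sufficiently small rational perturbation of polynomial length makes every $v_j$ injective and changes (4) by at most $\frac1{16}$. ∎

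### 4.4 Construction and Tightness of $(\Phi,\Psi)$

The geometric part of the reduction is the following lemma, which we prove in Section 4.5.

**Lemma 16.** *Let $\tilde E$ be any function of the form (4), given by tables of rational maps $v_j$ and $\theta_j$, with each $v_j$ injective. In polynomial time we can compute a set $C\subset\mathbb Z^4$ that consists of two points $p_j(\omega,+),p_j(\omega,-)$ for each $j\in[n]$ and $\omega\in\Omega_j$, and of nine further points, three of which are marked.*

*Let $K=n+3$. Call a solution $O$ regular if it consists of the marked points and one point $p_j(\sigma_j,\pm)$ for each $j$, and write $\sigma_O=(\sigma_1,\dots,\sigma_n)$. Then the following hold.*

1. *A solution that is not regular has an improving swap and is more expensive than every regular solution.*
2. *There are constants $\phi_0$ and $\phi_1>0$ with $\big|(\phi(O)-\phi_0)/\phi_1-\tilde E(\sigma_O)\big|\le\frac18$ for all regular $O$.*

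*Proof of Proposition 9.* Let $\Phi(B,w)$ be the instance obtained from Lemmas 15 and 16. For regular $O$, let $T_O$ be the assignment of $\sigma_O$. For all other $O$, let $T_O$ be the all-false assignment. Call $O$ *reasonable* if it is regular and $\sigma_O$ is sound.

On regular solutions, $(\phi-\phi_0)/\phi_1$ is within $\frac14$ of the integer $E$. Hence, for regular $O$ and $O'$,

$$E(\sigma_{O'})<E(\sigma_O)\ \Longrightarrow\ \phi(O')<\phi(O).\tag{5}$$

A local optimum $O$ is regular by Lemma 16. Every move of $\sigma_O$ is realized by a swap, so by (5) the state $\sigma_O$ has no improving move. Lemma 13 gives (R1).

For (R2), set $Z^0=Z^1=\{T\}$, evaluate both circuits correctly, and set all flags, all $\mu_u$ and all three entries of the head to $0$. This state is sound and has assignment $T$.

An improving swap from a reasonable solution leads to a regular solution by Lemma 16. It changes at most one variable, and by (5) it does not increase $E$. Lemma 14 gives (R3). ∎

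### 4.5 Embedding into Four Dimensions: Proof of Lemma 16

Each variable becomes a tiny group of points near the origin. On each of the first three axes we place a triple of points. To second order, the cost of this triple measures the square of the total displacement of the open group points along its axis. The fourth coordinate is used to cancel the larger, separable effects and to install the $\theta_j$.

*Scales.* Let $\nu=9+2\sum_j|\Omega_j|$ be the number of points, and let $\kappa=8\nu$. Let $\Theta$ be an integer of polynomial length that bounds $\kappa^K$ and all $\|v_j(\omega)\|$ and $|\theta_j(\omega)|$.

We use a small parameter $t>0$. In this section, $\mathcal O(t^a)$ denotes a quantity of absolute value at most $\Theta^{c_0}t^a$ whenever $t\le\Theta^{-c_0}$, for some absolute constant $c_0$. We take $t=\Theta^{-c_1}$ for a sufficiently large absolute integer constant $c_1$. Then $t$ has polynomial length.

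We construct rational points. Multiplying them by a common denominator at the end multiplies all costs by the same positive factor.

*Points.* Let $e_1,\dots,e_4$ be the standard basis, and identify $\mathbb Q^3$ with the span of $e_1,e_2,e_3$. Put

$$z_j=t\kappa^je_1\quad(j\in[n]),\qquad z_{n+k}=\kappa^ke_k\quad(k\in[3]).$$

The set $C$ is the union of $K$ *clusters*. For $j\in[n]$, cluster $j$ is the *group* of points

$$p_j(\omega,\pm)=z_j+t^8\big(v_j(\omega)\pm\eta_j(\omega)\,e_4\big),\qquad\omega\in\Omega_j .$$

The positive heights $\eta_j(\omega)=\mathcal O(1)$ are defined below. These points are distinct, because $v_j$ is injective.

For $k\in[3]$, cluster $n+k$ is a *triple*. It consists of the marked point $z_{n+k}$ and the two *sensors* $(1\pm t^2)z_{n+k}$.

*Heights.* For a sensor $c$ on the $k$-th axis, define

$$g_c=\sum_{i=1}^K\|c-z_i\|^{-2},\qquad r_{c,j}(\omega)=\|c-z_j-t^8v_j(\omega)\|^2,\qquad\gamma_{c,j}(\omega)=\frac1{r_{c,j}(\omega)}-\frac1{\|c-z_j\|^2}.$$

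We have $\|c-z_{n+k}\|^2=t^4\kappa^{2k}$, and all other $z_i$ have distance at least $1$ from $c$. Moreover, $c-z_j=\kappa^ke_k+\mathcal O(t)$ for $j\in[n]$. Therefore

$$\frac1{g_c}=t^4\kappa^{2k}+\mathcal O(t^8),\qquad\gamma_{c,j}(\omega)=2t^8\kappa^{-3k}\langle v_j(\omega),e_k\rangle+\mathcal O(t^9).\tag{6}$$

With $c$ ranging over the six sensors, put

$$\alpha_j(\omega)=2\sum_{\omega'\in\Omega_j}\|v_j(\omega)-v_j(\omega')\|^2-t^{-16}\sum_c\frac{\gamma_{c,j}(\omega)}{g_c^2},\qquad
\beta_j(\omega)=2|\Omega_j|+\sum_c\frac1{g_c^2\,r_{c,j}(\omega)^2}.$$

These rational numbers do not depend on the heights. By (6) they are $\mathcal O(1)$, and $\beta_j(\omega)\ge2$.

Let $\alpha^*=2+\max_{j,\omega}|\alpha_j(\omega)|$. The number $\alpha^*-\alpha_j(\omega)+8t^{12}\theta_j(\omega)$ is at least $1$ and is $\mathcal O(1)$. By approximating a square root, we can thus compute a positive rational $\eta_j(\omega)=\mathcal O(1)$ of polynomial length with

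$$\alpha_j(\omega)+\beta_j(\omega)\,\eta_j(\omega)^2=\alpha^*+8t^{12}\theta_j(\omega)+\mathcal O(t^{13}).\tag{7}$$

This completes the construction.

*Proof of part 1.* We have $\|z_1\|\ge t$ and $\|z_{i+1}\|\ge\kappa\|z_i\|$, and cluster $i$ lies within distance $\mathcal O(t^2)$ of $z_i$. So for $i<i'$, every distance between clusters $i$ and $i'$ lies between $\|z_{i'}\|/2$ and $2\|z_{i'}\|$. Note also that a point costs at most its squared distance to any open point. Call a cluster *empty* if it contains no open point.

*Case 1: No cluster is empty.* Then each cluster contains exactly one open point. The groups cost $\mathcal O(t^{16})$ in total. A closed point of a triple costs its squared distance to the open point of that triple, up to $\mathcal O(t^8)$. Hence

$$\phi(O)=t^4\sum_{k=1}^3\zeta_k\,\kappa^{2k}+\mathcal O(t^8),$$

where $\zeta_k=2$ if $z_{n+k}$ is open and $\zeta_k=5$ otherwise. So a solution with an open sensor is more expensive than every regular solution, and swapping that sensor for its marked point improves it.

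*Case 2: Some cluster is empty.* Let $l$ be the largest index of an empty cluster. Each of its points costs at least $\|z_l\|^2/(4K)\ge t^2/(4K)$. This exceeds the cost $\mathcal O(t^4)$ of any regular solution.

Some cluster $i$ contains at least two open points. Swap one of them for a point of cluster $l$. Afterwards, the nonempty clusters cost $\mathcal O(t^4)$ in total. Consider a point in a cluster that is still empty. This cluster has an index below $l$.

- If $i>l$, the newly opened point is closer to it than the removed one, so its cost does not increase.
- If $i<l$, cluster $i$ still has an open point within distance $2\|z_l\|/\kappa$ of it, so its new cost is at most $4\|z_l\|^2/\kappa^2$.

Since $K\le\nu$ and $\kappa=8\nu$, the swap changes the total cost by at most

$$-\frac{\|z_l\|^2}{4\nu}+\frac{\|z_l\|^2}{16\nu}+\mathcal O(t^4)<0 .$$

*Proof of part 2.* Let $O$ be regular, let $\sigma=\sigma_O$, and put $Y=\sum_jv_j(\sigma_j)$.

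A closed point of group $j$ has squared distance $y=\mathcal O(t^{16})$ to the open point of its group. Its distance to all other open points is at least $t/2$. Its cost is therefore $y/(1+y\,\mathcal O(t^{-2}))=y+\mathcal O(t^{30})$. Summing over all values and both signs, group $j$ costs

$$t^{16}\Big(2\sum_{\omega}\|v_j(\sigma_j)-v_j(\omega)\|^2+2|\Omega_j|\,\eta_j(\sigma_j)^2+2\sum_\omega\eta_j(\omega)^2\Big)+\mathcal O(t^{30}).\tag{8}$$

The last sum in (8) does not depend on $O$.

Now let $c$ be a sensor on the $k$-th axis. Its squared distance to $p_j(\sigma_j,\pm)$ is $r_{c,j}(\sigma_j)+t^{16}\eta_j(\sigma_j)^2$. So its cost is $1/(g_c+\varepsilon_c)$, where

$$\varepsilon_c=\sum_j\Big(\gamma_{c,j}(\sigma_j)-\frac{t^{16}\eta_j(\sigma_j)^2}{r_{c,j}(\sigma_j)^2}\Big)+\mathcal O(t^{32}).\tag{9}$$

By (6), $\varepsilon_c=2t^8\kappa^{-3k}\langle Y,e_k\rangle+\mathcal O(t^9)$. Expanding to second order gives

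$$\frac1{g_c+\varepsilon_c}=\frac1{g_c}-\frac{\varepsilon_c}{g_c^2}+\frac{\varepsilon_c^2}{g_c^3}+\mathcal O(t^{40})
=\frac1{g_c}-\frac{\varepsilon_c}{g_c^2}+4t^{28}\langle Y,e_k\rangle^2+\mathcal O(t^{29}).\tag{10}$$

Add (8) over all groups and (10) over all six sensors, and substitute (9) into the linear terms. By the definition of $\alpha_j$ and $\beta_j$, we obtain

$$\phi(O)=\text{const}+t^{16}\sum_j\big(\alpha_j(\sigma_j)+\beta_j(\sigma_j)\,\eta_j(\sigma_j)^2\big)+8t^{28}\|Y\|^2+\mathcal O(t^{29}),$$

where the constant does not depend on $O$. By (7), this equals

$$\phi_0+8t^{28}\big(\tilde E(\sigma)+\mathcal O(t)\big)$$

for another constant $\phi_0$. By the choice of $t$, the error $\mathcal O(t)$ is at most $\frac18$. This proves Lemma 16 and completes the proof of Theorem 1. ∎

## 5 Open Problems

Theorem 1 needs coordinates of exponential size, and Theorem 2 needs unbounded dimension. We do not know whether DFKM/Swap remains hard for unweighted integer points when the dimension is fixed *and* the coordinates are polynomially bounded.

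Our proof also leaves open the unweighted problem in dimensions one, two and three. The construction of Lemma 16 uses one dimension more than the number of squares in (4), so an intermediate problem with only two squares would settle dimension three.
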